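# Admissibility and Recurrence for Poisson Means: A Short Proof of Johnstone's Theorem

Claude

*Autonomous unpublished manuscript*

**Summary.** Johnstone (1986) attached a reversible birth and death chain on $\mathbb Z_+^p$ to a generalized Bayes estimator of $p$ Poisson means under the loss $\sum\lambda_i^{-1}(d_i-\lambda_i)^2$. He proved, under side conditions, that the estimator is admissible exactly when the chain is recurrent. We give a short, self-contained proof. Like the original theorem, it concerns estimators whose $i$th component vanishes precisely when $x_i=0$. Recurrence implies admissibility if this component is Lipschitz in $x_i$, bounded away from zero at $x_i=1$, and within $O(\sqrt{x_i})$ of a Lipschitz function of $x_i$ alone. These conditions follow from Johnstone's. The main step is one application of the Poincaré inequality for the Poisson law. The opposite implication needs none of the three conditions, and no assumption on the support of the prior.

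## § 1. Introduction

Let $X_1,\dots,X_p$ be independent Poisson variables with unknown means $\lambda=(\lambda_1,\dots,\lambda_p)\in(0,\infty)^p$. An estimator $d:\mathbb Z_+^p\to\mathbb R^p$ is judged by its risk

$$R(\lambda,d)=E_\lambda\sum_{i=1}^p\lambda_i^{-1}(d_i(X)-\lambda_i)^2 .$$

It is *admissible* if no estimator has risk at most $R(\lambda,d)$ for every $\lambda$ and smaller risk for some $\lambda$. Clevenson and Zidek (1975) found that $d(x)=x$ is inadmissible when $p\ge2$.

For normal means, Brown (1971) related admissibility to the recurrence of a diffusion. Johnstone developed the Poisson counterpart, first for $p=1$ (1984) and then for all $p$ (1986, cited below as *J*). The hard part is to show that recurrence implies admissibility. In *J* this occupies §§ 5.1–5.6 and two appendices. Test functions are interpolated and smoothed with a variable bandwidth, and Poincaré inequalities on boxes are combined with case-by-case estimates of Poisson tails and of the growth of marginal densities.

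Shorter arguments are available for particular classes of priors (Brown and Hwang, 1982; in the normal case, Maruyama and Strawderman, 2021). Eaton (1992, 2001) and Shea and Jones (2009) give general sufficient conditions in terms of other chains, which live on the parameter space. We know of no second proof of the general theorem of *J*.

The proof given here stays on the lattice and uses no tail estimates. Its new element is a weight which dominates the standardized estimation error, has bounded posterior second moment, and varies slowly enough to pass through the Poisson Poincaré inequality. Averaging a test function against this weight produces the approximating prior directly.

**Outline of Results.** Write $p_\lambda(x)=\prod_i e^{-\lambda_i}\lambda_i^{x_i}/x_i!$ for $\lambda\in[0,\infty)^p$, and let $e_i$ be the $i$th unit vector. Throughout, $P$ is a possibly infinite measure on $[0,\infty)^p$ with

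$$0<\pi_x:=\int p_\lambda(x)\,P(d\lambda)<\infty\qquad(x\in\mathbb Z_+^p),$$

and $d_P$ is the estimator

$$d_{P,i}(x)=\begin{cases}x_i\pi_x/\pi_{x-e_i}&\text{if }x_i\ge1,\\ 0&\text{if }x_i=0.\end{cases}\tag{1.1}$$

These are the generalized Bayes rules satisfying condition (1.1) of *J*. We do not treat the variant, outlined in *J* § 5.7, in which $d_i$ may be positive at $x_i=0$.

Put $D_iu(x)=u(x)-u(x-e_i)$ if $x_i\ge1$, and $D_iu(x)=0$ if $x_i=0$. Define conductances and energy by

$$a_{i,x}=d_{P,i}(x)\pi_x,\qquad \mathscr E(u)=\sum_x\sum_i a_{i,x}(D_iu(x))^2 .$$

Let $\mathscr U$ be the class of real functions on $\mathbb Z_+^p$ with $u(0)=1$ and $u(x)\to0$ as $x\to\infty$. The *zero energy condition* is

$$\inf_{u\in\mathscr U}\mathscr E(u)=0.\tag{1.2}$$

**1.1. Theorem.** *If the estimator $d_P$ of* (1.1) *is admissible, then* (1.2) *holds.*

This is Theorem 1.2 of *J*, without the hypothesis made there that $P$ has full support. For the converse we use the following conditions.

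**Assumption B.** *There are constants $M\ge1$, $\varepsilon>0$ and functions $b_i:\mathbb Z_+\to\mathbb R$ such that, for all $i$, $x$ and $k$,*

(B1) $\ d_{P,i}(x+e_i)-d_{P,i}(x)\le M$;

(B2) $\ |b_i(k+1)-b_i(k)|\le M$ *and* $|d_{P,i}(x)-b_i(x_i)|\le M(x_i+1)^{1/2}$;

(B3) $\ d_{P,i}(x)\ge\varepsilon$ *if* $x_i=1$.

**1.2. Theorem.** *If the estimator $d_P$ of* (1.1) *satisfies Assumption B and* (1.2) *holds, then $d_P$ is admissible.*

This contains Theorem 1.3 of *J*, because Assumption A of that paper implies Assumption B. Indeed, A requires $d_{P,i}$ to be Lipschitz, which gives (B1). It requires (B2), with $x_i\vee1$ in place of $x_i+1$. It also requires a positive lower bound on $\{x_i=1\}$ for the ratio of $d_{P,i}$ to the positive constant $b_i(1)$, which is (B3). The further requirements in A, that $b_i$ be increasing and that $b_i(k)\le k+Mk^{1/2}$, are not needed here.

The birth and death chain of $d_P$ jumps between $x-e_i$ and $x$, in either direction, at rate $a_{i,x}$. Its generator is

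$$Lu(x)=\sum_i\big[a_{i,x+e_i}D_iu(x+e_i)-a_{i,x}D_iu(x)\big].$$

Let $\bar u(x)$ be the probability that the embedded jump chain, started at $x$, ever visits $0$, with $\bar u(0)=1$. The chain is *recurrent* if $\bar u\equiv1$.

**1.3. Theorem.** *The infimum in* (1.2) *equals $-L\bar u(0)$. It is zero if and only if the chain is recurrent.*

This is the classical Dirichlet principle (Griffeath and Liggett, 1982; *J*, Theorem 1.4), and we include its proof for completeness. Together, the three theorems show that under (1.1) and Assumption B, admissibility, zero energy and recurrence are equivalent.

Sections 2 and 3 prove Theorems 1.1 and 1.3. Section 4 proves Theorem 1.2. From the earlier sections it uses only the identities (2.1) and (2.2) and the truncation that opens § 3.

## § 2. A Difference Inequality for Inadmissibility

We use repeatedly the identity

$$\lambda_i\,p_\lambda(x)=(x_i+1)\,p_\lambda(x+e_i).\tag{2.1}$$

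Let $\mathscr D_0$ be the class of estimators with $d_i(x)=0$ whenever $x_i=0$. For $d\in\mathscr D_0$, separating the terms with $x_i=0$ and applying (2.1) to the others gives

$$R(\lambda,d)=\rho(\lambda,d)+\sum_i\lambda_ie^{-\lambda_i},\qquad \rho(\lambda,d):=E_\lambda\sum_i\frac{(d_i(X+e_i)-\lambda_i)^2}{X_i+1}.\tag{2.2}$$

The next result is a lattice form of the superharmonic argument of Stein (1981). For the use of difference inequalities in Poisson problems, see Hwang (1982).

**2.1. Proposition.** *Suppose that $h>0$ and $Lh\le0$ on $\mathbb Z_+^p$, and that $Lh(0)<0$. Then $d_P$ is inadmissible. More precisely, the estimator $d'\in\mathscr D_0$ given by*

$$d_i'(x)=d_{P,i}(x)\big(h(x)/h(x-e_i)\big)^{1/2}\qquad(x_i\ge1)$$

*has smaller risk than $d_P$ wherever the risk of $d_P$ is finite.*

*Proof.* For $d\in\mathscr D_0$ put $S_d(x)=\sum_i d_i(x+e_i)^2/(x_i+1)$ and $T_d(x)=\sum_id_i(x)$. By (2.1), $E_\lambda S_d=\sum_iE_\lambda d_i^2/\lambda_i$. Hence $R(\lambda,d)$ is finite if and only if $E_\lambda S_d$ is. In that case $T_d$ is integrable and

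$$R(\lambda,d)=E_\lambda(S_d-2T_d)+\sum_i\lambda_i .$$

From (1.1),

$$\pi_xS_{d_P}(x)=\sum_ia_{i,x+e_i},\qquad \pi_xS_{d'}(x)=\sum_ia_{i,x+e_i}\frac{h(x+e_i)}{h(x)} .$$

Since $Lh\le0$, it follows that $S_{d'}\le S_{d_P}+T_{d_P}$. So $d'$ has finite risk wherever $d_P$ does.

Now apply the inequality $2(1-t)\le t^{-2}-1$, valid for $t>0$, with $t=(h(x)/h(x-e_i))^{1/2}$. It gives

$$\begin{aligned}&\pi_x\big[(S_{d'}-2T_{d'})-(S_{d_P}-2T_{d_P})\big](x)\\ &\qquad\le\sum_ia_{i,x+e_i}\Big(\frac{h(x+e_i)}{h(x)}-1\Big)+\sum_{i:\,x_i\ge1}a_{i,x}\Big(\frac{h(x-e_i)}{h(x)}-1\Big)=\frac{Lh(x)}{h(x)} .\end{aligned}$$

The right side is nonpositive, and negative at $x=0$. This proves the comparison of risks, and hence inadmissibility if $d_P$ has finite risk at some point. If its risk is infinite everywhere, $d_P$ is dominated by $d(x)=x$. $\square$

## § 3. Energy and Recurrence

Let $\mathscr U_0$ consist of the finitely supported members of $\mathscr U$. If $u\in\mathscr U$ and $0<t<1$, then $(u-t)^+/(1-t)$ belongs to $\mathscr U_0$ and has energy at most $\mathscr E(u)/(1-t)^2$. Thus $\mathscr U$ may be replaced by $\mathscr U_0$ in (1.2) without changing the infimum.

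*Proof of Theorem 1.3.* Let $B_n=\{x:\sum x_i\le n\}$, and let $h_n(x)$ be the probability of reaching $0$ from $x$ before leaving $B_n$. Then $h_n\in\mathscr U_0$ vanishes off $B_n$, satisfies $Lh_n=0$ on $B_n\setminus\{0\}$, and increases to $\bar u$. In particular $L\bar u=0$ off the origin.

Write $\mathscr E(\cdot,\cdot)$ for the bilinear form of $\mathscr E$. If $u\in\mathscr U_0$ vanishes off $B_n$, summation by parts gives

$$\mathscr E(u,h_n)=-\sum_xu(x)Lh_n(x)=-Lh_n(0).$$

This applies also to $u=h_n$. Therefore $\mathscr E(u)=\mathscr E(h_n)+\mathscr E(u-h_n)$, and the least energy of such a $u$ is

$$-Lh_n(0)=\sum_ia_{i,e_i}(1-h_n(e_i)).$$

As $n\to\infty$ this decreases to $-L\bar u(0)$, which proves the first assertion.

If $L\bar u(0)=0$, then $\bar u$ is harmonic everywhere and attains its maximum at $0$. Every edge has positive conductance, so $\bar u\equiv1$. The converse is immediate. $\square$

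*Proof of Theorem 1.1.* If (1.2) fails, then $L\bar u(0)<0$. Also $\bar u>0$, and $L\bar u=0$ elsewhere. Apply Proposition 2.1 with $h=\bar u$. $\square$

*3.1. Remark.* Theorem 1.4 of *J* lists one more equivalent of recurrence: there is no bounded $u$ with $u(0)=1$, $Lu=0$ off the origin and $\liminf_{x\to\infty}u(x)=0$. To see this, note that in the recurrent case optional stopping at the first visit to $0$ makes every bounded solution of the first two conditions equal to $1$. In the transient case, let $Y_n$ be the jump chain. Then $E\bar u(Y_n)$ is the probability of a visit to $0$ at or after step $n$, which tends to zero. So $\inf\bar u=0$, and since $\bar u>0$, the function $\bar u$ satisfies all three conditions.

## § 4. The Admissibility Theorem

Assumption B is in force in this section. As in Brown (1971) and *J*, we use the method of Blyth (1951) with priors $g(\lambda)^2P(d\lambda)$, where $g$ is built from a function $u$ of small energy.

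The plan is as follows. Subsection 4.1 constructs a weight $w(x,\lambda)$. In 4.2 we take $g(\lambda)$ to be the $w$-weighted mean of $u(X)$. We then bound the weighted mean square of $g(\lambda)-u(x)$ by an energy with conductances $x_i\pi_x$. In 4.3 a shift by one lattice step compares that energy with $\mathscr E$. In 4.4 the same weighted mean square is shown to bound the distance from $d_P$ to any estimator that is at least as good.

Write $E[\,\cdot\mid x]$ for expectation under the posterior $p_\lambda(x)P(d\lambda)/\pi_x$, and $|\cdot|$ for the Euclidean norm. For measurable $F\ge0$, Tonelli's theorem gives

$$\int E_\lambda F(X,\lambda)\,P(d\lambda)=\sum_x\pi_x\,E[F(x,\lambda)\mid x].\tag{4.1}$$

Differences $D_j$ always act on the variable $x$.

### *4.1. The Weight*

Put $m_i(x)=d_{P,i}(x+e_i)$. By (2.1), as in *J* (5.12),

$$E[\lambda_i\mid x]=m_i(x)=\frac{(x_i+1)\pi_{x+e_i}}{\pi_x},\qquad \operatorname{Var}[\lambda_i\mid x]=m_i(x)\big(m_i(x+e_i)-m_i(x)\big).\tag{4.2}$$

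In particular $d_{P,i}$ is nondecreasing in $x_i$. Summing (B1) from $x_i=0$ gives $m_i(x)\le M(x_i+1)$, and so

$$\pi_{x+e_i}\le M\pi_x,\qquad \operatorname{Var}[\lambda_i\mid x]\le Mm_i(x)\le M^2(x_i+1).\tag{4.3}$$

Define the standardized error $s=(s_1,\dots,s_p)$ by

$$s_i(x,\lambda)=\frac{\lambda_i-m_i(x)}{\sqrt{x_i+1}} .$$

Then $E[s\mid x]=0$ and $E[s_i^2\mid x]\le M^2$.

**4.1. Lemma.** *There are a constant $K$ and a function $w(x,\lambda)$, continuous in $\lambda$ and of polynomial growth in $x$, such that*

$$w\ge2,\qquad w\ge|s|,\qquad E[w^2\mid x]\le K,\tag{4.4}$$

$$\sum_j\sqrt{x_j}\,|D_jw|\le\tfrac12\,w.\tag{4.5}$$

*Proof.* Set

$$r_i(x,\lambda)=\frac{\lambda_i-b_i(x_i)}{\sqrt{x_i+1}},\qquad w=2pM+\sum_i|r_i| .$$

By (B1) and (B2), $|m_i(x)-b_i(x_i)|\le M+M\sqrt{x_i+1}$, so $|r_i-s_i|\le2M$. Hence

$$\sum_i|s_i|\le w\le4pM+\sum_i|s_i|,$$

and (4.4) holds with $K=(5pM)^2$.

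For $x_j\ge1$ we have the identity

$$\sqrt{x_j}\,D_jr_j=-\big(b_j(x_j)-b_j(x_j-1)\big)-\big(\sqrt{x_j+1}-\sqrt{x_j}\big)r_j .$$

Since $\sqrt{x_j+1}-\sqrt{x_j}<\frac12$, it follows that

$$\sqrt{x_j}\,|D_jr_j|\le M+\tfrac12|r_j|.\tag{4.6}$$

Only $r_j$ depends on $x_j$, so $|D_jw|\le|D_jr_j|$. Summing (4.6) over $j$ gives (4.5). $\square$

### *4.2. A Weighted Poincaré Inequality*

For $f$ of polynomial growth and $\lambda\in[0,\infty)^p$, the Poisson Poincaré inequality states that

$$\operatorname{Var}_\lambda f(X)\le E_\lambda\sum_jX_j\,(D_jf(X))^2\tag{4.7}$$

(Cacoullos, 1982; see also Last and Penrose, 2011). We recall the proof. The variance of a function of independent variables is at most the sum of its expected variances in the separate variables (Efron and Stein, 1981), so we may take $p=1$. Let $X'$ be an independent copy of $X$, and put $I_k=1\{X\ge k\}$ and $I_k'=1\{X'\ge k\}$. By the Cauchy–Schwarz inequality,

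$$(f(X)-f(X'))^2\le\sum_{k\ge1}(Df(k))^2(I_k-I_k')(X-X').$$

Now take expectations. By (2.1) the sum $\operatorname{Cov}(I_k,X)=\sum_{n\ge k}(n-\lambda)p_\lambda(n)$ telescopes to $kp_\lambda(k)$, and (4.7) follows.

For a finitely supported function $u$, define

$$g(\lambda)=\frac{E_\lambda[w(X,\lambda)u(X)]}{E_\lambda w(X,\lambda)},\qquad \delta(x)=E\big[w(x,\lambda)^2(g(\lambda)-u(x))^2\mid x\big],\tag{4.8}$$

and

$$\mathscr F(u)=\sum_x\sum_jx_j\pi_x(D_ju(x))^2 .$$

The function $g$ is bounded and measurable.

**4.2. Lemma.** $\displaystyle\sum_x\pi_x\delta(x)\le9K\mathscr F(u)$.

The centering and absorption in the proof are a discrete version of the perturbation argument of Cattiaux and Guillin (2021, Theorem 2.1).

*Proof.* Fix $\lambda$ and let $f=w\,(u-g)$. Then $E_\lambda f=0$ and $E_\lambda f^2<\infty$. For $x_j\ge1$,

$$D_jf(x)=(u(x)-g)\,D_jw(x)+w(x-e_j)\,D_ju(x).$$

By (4.5), $\sum_jx_j(D_jw)^2\le w^2/4$ and $w(x-e_j)\le\frac32w(x)$. So (4.7) and Minkowski's inequality give

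$$(E_\lambda f^2)^{1/2}\le\tfrac12(E_\lambda f^2)^{1/2}+\tfrac32\Big(E_\lambda\,w^2\sum_jX_j(D_ju)^2\Big)^{1/2}.$$

Therefore

$$E_\lambda\,w^2(u-g)^2\le9\,E_\lambda\,w^2\sum_jX_j(D_ju)^2 .$$

Integrate with respect to $P$, and use (4.1) and $E[w^2\mid x]\le K$. $\square$

### *4.3. Comparison of the Two Energies*

The conductances $x_j\pi_x$ may be much larger than $a_{j,x}$. A change of variable removes this difficulty, as in *J*, Lemma 3.10. Here a shift by one step is enough.

**4.3. Lemma.** *If* (1.2) *holds, then $\inf_{\mathscr U_0}\mathscr F=0$.*

*Proof.* Given $u\in\mathscr U_0$, put $v(x)=u(z)$, where $z_k=(x_k-1)^+$ for each $k$. Then $v\in\mathscr U_0$. If $x_j\le1$, then $D_jv(x)=0$. If $x_j\ge2$, then $z_j\ge1$ and $D_jv(x)=D_ju(z)$.

In the second case, $x$ is $z+e_j$ plus a sum of distinct unit vectors $e_k$ with $k\ne j$. So for each $j$, a given $z$ arises from at most $2^{p-1}$ points $x$. By (4.3) and (4.2),

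$$x_j\pi_x\le M^{p-1}(z_j+1)\pi_{z+e_j}=M^{p-1}d_{P,j}(z+e_j)\,\pi_z .$$

By (B3) and monotonicity, $d_{P,j}(z)\ge\varepsilon$. Hence (B1) gives $d_{P,j}(z+e_j)\le(1+M/\varepsilon)\,d_{P,j}(z)$. It follows that

$$\mathscr F(v)\le(2M)^{p-1}(1+M/\varepsilon)\,\mathscr E(u).$$

Since (1.2) holds with $\mathscr U_0$ in place of $\mathscr U$, the lemma is proved. $\square$

### *4.4. Proof of Theorem 1.2*

Suppose that $R(\lambda,d')\le R(\lambda,d_P)$ for all $\lambda\in(0,\infty)^p$. We show that $d'=d_P$.

1°. *Reduction.* Since $0\le d_{P,i}(x)\le Mx_i$, the function $\rho(\cdot,d_P)$ of (2.2) is finite and continuous on $[0,\infty)^p$. If $d_i'(x)\ne0$ at a point with $x_i=0$, then $R(\lambda,d')\to\infty$ as $\lambda_i\to0$ with the other coordinates fixed, while $R(\lambda,d_P)$ stays bounded. So $d'\in\mathscr D_0$, as in *J*, Remark 2.1.

By (2.2), $\rho(\cdot,d')\le\rho(\cdot,d_P)$ on $(0,\infty)^p$. By Fatou's lemma this extends to the boundary, where $P$ may have mass. In terms of

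$$\phi_i(x)=\frac{d_i'(x+e_i)-m_i(x)}{\sqrt{x_i+1}},$$

the inequality reads

$$E_\lambda|s-\phi|^2\le E_\lambda|s|^2\qquad(\lambda\in[0,\infty)^p).\tag{4.9}$$

It remains to prove that $\phi=0$.

2°. *Integration.* Let $u\in\mathscr U_0$, and take $g$ and $\delta$ from (4.8). By (4.4),

$$E[g^2|s|^2\mid x]\le E[g^2w^2\mid x]\le2Ku(x)^2+2\delta(x).$$

The right side is summable against $\pi_x$, by Lemma 4.2. So when (4.9) is multiplied by $g^2$ and integrated with respect to $P$, both sides are finite. Using (4.1) and subtracting term by term, we obtain

$$\sum_x\pi_x\Big\{|\phi(x)|^2E[g^2\mid x]-2\,\phi(x)\cdot E[g^2s\mid x]\Big\}\le0.\tag{4.10}$$

3°. *The cross term.* We symmetrize, in the manner of Eaton (2001). Fix $x$ and let $\lambda,\lambda'$ be independent draws from the posterior. Write $g',s',w'$ for the values at $\lambda'$. Since $E[s\mid x]=0$,

$$E[g^2s\mid x]=\tfrac12E\big[(g+g')(g-g')(s-s')\mid x\big].$$

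By (4.4), $|s-s'|\le w+w'\le ww'$. Also $(g-g')^2\le2(g-u(x))^2+2(g'-u(x))^2$. The Cauchy–Schwarz inequality and independence now give

$$\big|E[g^2s\mid x]\big|^2\le E[g^2\mid x]\;E\big[(g-g')^2w^2w'^2\mid x\big]\le4K\,E[g^2\mid x]\,\delta(x).$$

Consequently

$$2\,\phi(x)\cdot E[g^2s\mid x]\le\tfrac12|\phi(x)|^2E[g^2\mid x]+8K\delta(x).$$

Inserting this in (4.10) and applying Lemma 4.2, we find

$$\sum_x\pi_x|\phi(x)|^2E[g^2\mid x]\le16K\sum_x\pi_x\delta(x)\le144K^2\mathscr F(u).\tag{4.11}$$

4°. *The limit.* By Lemma 4.3 there are $u_n\in\mathscr U_0$ with $\mathscr F(u_n)\to0$. Let $g_n$ and $\delta_n$ correspond to $u_n$, and fix $x$. Every edge has positive conductance in $\mathscr F$, and $u_n(0)=1$, so $u_n(x)\to1$. By Lemma 4.2,

$$E[(g_n-u_n(x))^2\mid x]\le\delta_n(x)\le9K\mathscr F(u_n)/\pi_x\to0 .$$

Hence $E[g_n^2\mid x]\to1$, and (4.11) forces $\phi(x)=0$. Thus $d'=d_P$, and $d_P$ is admissible. $\square$

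### *4.5. Estimators Far from Product Form*

Condition (B2) was used only to construct the weight. The following variant therefore requires only a different choice of $w$.

**4.4. Proposition.** *Suppose that the estimator $d_P$ of* (1.1) *satisfies* (B1), *and that $d_{P,i}(x)\ge\eta x_i$ for some $\eta>0$ and all $i$, $x$. Then $d_P$ is admissible if and only if its chain is recurrent.*

*Proof.* Condition (B3) holds with $\varepsilon=\eta$, so it suffices to find $w$ as in Lemma 4.1. Since $|D_jm_j|\le M$, the calculation leading to (4.6) gives $\sqrt{x_j}\,|D_js_j|\le M+\frac12|s_j|$.

Now let $i\ne j$, $x_j\ge1$ and $y=x-e_j$. The posterior at $x$ has density $\lambda_j/m_j(y)$ with respect to the posterior at $y$. Hence

$$D_jm_i(x)=\operatorname{Cov}[\lambda_i,\lambda_j\mid y]/m_j(y).$$

By (4.3), and because $m_j(y)=d_{P,j}(x)\ge\eta x_j$,

$$x_j(D_js_i)^2=\frac{x_j(D_jm_i(x))^2}{x_i+1}\le\frac{M^3x_j}{m_j(y)}\le\frac{M^3}{\eta}.$$

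Thus $w=2pM+2p^2(M^3/\eta)^{1/2}+\sum_i|s_i|$ satisfies (4.5), and it satisfies (4.4) for a suitable $K$. $\square$
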